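# Bayes-Optimal Recovery and Hypothesis Test of Locally Dependent Latent Classes with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how many subjects are needed to recover latent classes from dependent categorical responses as accurately as an oracle that knows the whole model. We answer the question, up to logarithmic factors, for the discretized Latent Class Model (LCM). In this model the dependence among items comes from an underlying Gaussian vector.

There are $n$ independent subjects, $J$ items and $K$ classes. Subject $i$ has a label $z_i\in[K]$ with $\mathbb P(z_i=k)=\pi_k$, and an independent vector $X_i\sim N(0,\Sigma)$, where $\Sigma$ is a $J\times J$ correlation matrix. Only the responses $R_{i,j}\in[m_j]$ are observed:
$$R_{i,j}=c\iff \tau_{z_i,j,c-1}<X_{i,j}\le \tau_{z_i,j,c},\qquad \tau_{k,j,0}=-\infty,\quad \tau_{k,j,m_j}=\infty. \tag{1}$$
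The thresholds $\tau_k$ are in one-to-one correspondence with the item parameters $\theta_{k,j,c}=\mathbb P(R_{i,j}=c\mid z_i=k)$. All of $\pi,\theta,\Sigma$ are unknown. The model contains the following cases.

1. **Polytomous LCM.** Taking $\Sigma=I$ gives local independence.
2. **Dichotomized Gaussian LCM.** Taking $m_j=2$ gives a locally dependent model of the kind proposed in the manuscript *Covariance Projected Spectral Method* (CPSM below), which is our starting point.
3. **Block, banded and factor dependence.** These are structured choices of $\Sigma$. We assume no such structure.

Let $P_k=P_{\tau_k,\Sigma}$ be the response law of class $k$, so that $P_k(r)$ is the Gaussian measure of a box. The oracle's posterior probabilities and its error rate are
$$p_k(r)=\frac{\pi_kP_k(r)}{\sum_l\pi_lP_l(r)},\qquad \mathsf B=1-\mathbb E\max_k p_k(R_1). \tag{2}$$

The posterior depends nonlinearly on $J(J-1)/2$ correlations, and estimating $P_k$ takes about $J^2$ subjects (Section 7). CPSM and Huang and Gu (2025) avoid the likelihood. They project the data onto the span of the class means and adjust for the projected covariance. We show that about $J$ subjects already suffice to use the full likelihood.

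## 2 Contributions

1. **Oracle Posterior Probabilities with Nearly Linear Sample Size.** If $n\ge J\log^{12}n$, a polynomial-time algorithm estimates the posterior probabilities of all subjects with relative error $O(1/\log n)$ and additive error $n^{-10}$. Its misclustering risk is at most $(1+o(1))\mathsf B+O(n^{-10})$.

2. **Exact Recovery at the Oracle Threshold.** The probability of exact recovery is within $O(1/\log n)$ of the best possible with known parameters. This includes the critical window.

3. **Conditional Sampling from an Unknown Gaussian.** The main tool samples the latent vector given any response pattern. It has vanishing total variation error and uses only $O(J\log^7n)$ observations.

4. **Hypothesis Testing.** We obtain p-values for class membership, and tests that match the oracle Neyman–Pearson tests.

5. **Lower Bounds.** No method attains the Bayes error, or even its exponent, when $n=O(J)$. With class-specific correlation matrices, about $J^2$ subjects are necessary. Projection onto the class means can lose an arbitrarily large factor in the exponent.

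## 3 Likelihood Refinement of Spectral Clustering

### 3.1 Notations

Write $L=\log n$. In linear expressions, a response vector is identified with its flattened vector of category indicators, whose mean in class $k$ is $\theta_k$. Put
$$\triangle_{kl}=\|\theta_k-\theta_l\|,\qquad \triangle=\min_{k\ne l}\triangle_{kl}.$$
The loss $l(\hat z,z)$ is the fraction of wrong labels, minimized over relabelings.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Also $\operatorname{sym}M=(M+M^\top)/2$.

**Condition 1.** *$K$ is fixed and known. For constants $c_0>0$ and $\kappa\ge1$, with $\kappa$ known, all $\pi_k$ and $\theta_{k,j,c}$ are at least $c_0$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.*

**Condition 2.** *$\triangle^2\ge C_0\log\log n$ for a sufficiently large $C_0=C_0(K,c_0,\kappa)$.*

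Constants $c,C$ depend only on $(K,c_0,\kappa)$, and $n$ is always sufficiently large. A matrix is *regular* if it is symmetric with eigenvalues in $[1/(2\kappa),2\kappa]$. A threshold array is *regular* if it is a convex combination of arrays whose item parameters are at least $c_0/2$. Its finite entries are then bounded, and consecutive entries are at least $c$ apart.

Set
$$\sigma^2=\frac1{4\kappa},\qquad \eta=\frac1{2\kappa},\qquad N=\lceil JL^6\rceil,\qquad T=\lceil20\kappa^2L\rceil .$$
For regular $\Sigma$, write $X=Y+\sigma W$, where $Y\sim N(0,\Gamma)$, $\Gamma=\Sigma-\sigma^2I$, and $W\sim N(0,I)$ is independent of $Y$. Given $Y=y$ the responses are independent, and response $r_j$ has probability
$$w_j(y_j;\tau)=\Phi\Big(\frac{\tau_{j,r_j}-y_j}{\sigma}\Big)-\Phi\Big(\frac{\tau_{j,r_j-1}-y_j}{\sigma}\Big).$$
Let $\nu_{r,\tau,\Sigma}$ be the law of $Y$ given the response pattern $r$. Along a path $\tau(s)=\tau+s\delta$, differentiation under the integral gives
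$$\frac{d}{ds}\log P_{\tau(s),\Sigma}(r)=\int S_s\,d\nu_{r,\tau(s),\Sigma},\qquad S_s(y)=\sum_j\frac{\partial}{\partial s}\log w_j(y_j;\tau(s)). \tag{3}$$
The function $S_s$ does not involve $\Sigma$. A log-likelihood ratio can therefore be computed from draws of $\nu$, as in path sampling (Gelman and Meng, 1998).

### 3.2 Algorithms

The first algorithm finds pilot estimates and converts subjects into nearly unbiased, very noisy estimates of $\Sigma$. Let $\varrho(a,a',c)$ be the tetrachoric correlation (see Olsson, 1979). This is the correlation of a normal pair whose lower-tail indicators have means $a,a'$ and covariance $c$.

**Algorithm 1: Pilot Estimation**

*Input:* a training sample, split into three equal folds.

1. Run a constant-factor approximate $K$-means on the rows of the best rank-$K$ approximation of fold 1. Let $\tilde z(r)$ be the index of the fitted center nearest to $r$.
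2. In fold 2, let $\hat\pi_k$ and $\hat\theta_k$ be the proportion and the mean of the subjects with $\tilde z=k$. Let $\hat\tau_k$ be the corresponding thresholds.
3. Put $b_j=\mathbf 1\{R_j=1\}$. Let $\hat a$ and $\hat c$ be the sample mean and covariance of $b$ among subjects of fold 2 with $\tilde z=1$.
4. For each subject of fold 3 with $\tilde z=1$, form the matrix $\psi^\circ$ with unit diagonal and off-diagonal entries
$$\psi^\circ_{jl}=\varrho(\hat a_j,\hat a_l,\hat c_{jl})+\partial_3\varrho(\hat a_j,\hat a_l,\hat c_{jl})\big[(b_j-\hat a_j)(b_l-\hat a_l)-\hat c_{jl}\big].$$
5. Combine disjoint groups of nine into $\psi=(\psi^\circ_1+\dots+\psi^\circ_8-2\psi^\circ_9)/6$.

The weights in step 5 sum to one and their cubes sum to zero. Hence $\psi$ has the mean of $\psi^\circ$, and its third central moment tensor vanishes.

The second algorithm is a Markov chain that uses fresh matrices at every sweep. Their estimation error supplies part of the noise that the chain needs.

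**Algorithm 2: Noise-Compensated Sampler**

*Input:* a pattern $r$, thresholds $\tau$, and $5NT$ matrices $\psi$.

Start from $Y=0$, repeat the following sweep $T$ times, and output $Y$.

1. Draw $X$ from $N(Y,\sigma^2I)$ truncated to the box of $r$. Put $v=X-Y$.
2. Let $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$ be averages of $N$ fresh matrices each. From $N$ fresh pairs, form $\zeta_i=(\psi_i-\psi_i')v/\sqrt2$ and $\hat Q=N^{-2}\sum_i\zeta_i\zeta_i^\top$.
3. Set
$$\hat V=\sigma^2\eta\operatorname{sym}\big[(\hat\Sigma_2-\sigma^2I)(2I-\eta\hat\Sigma_3)\big]-\eta^2\hat Q .$$
4. Draw the new $Y$ from $N(Y-\eta\sigma^2X+\eta\hat\Sigma_1v,\ \hat V_+)$, where $\hat V_+$ is the positive part of $\hat V$.

**Algorithm 3: Posterior Estimation and Clustering**

Split the subjects into two halves and run Algorithm 1 on each. Match the two sets of class names by nearest $\hat\theta_k$. Process each subject $i$ with the output of the *other* half, using independent internal randomness.

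1. Put $k_0=\tilde z(R_i)$. For each $l\in[K]$, consider the path $\tau(s)=\hat\tau_{k_0}+s(\hat\tau_l-\hat\tau_{k_0})$.
2. For each $s\in\{1/n,2/n,\dots,1\}$, run Algorithm 2 on $(R_i,\tau(s))$ in $\lceil300L\rceil$ blocks of $\lceil L^3\rceil$ runs, all with disjoint matrices. Take the median of the block averages of $S_s(Y)$.
3. Let $\hat\ell_l$ be the average of these medians over $s$.
4. Output $\hat p_l(i)\propto\hat\pi_le^{\hat\ell_l}$, normalized to sum to one, and $\hat z_i=\arg\max_l\hat p_l(i)$.

The same matrices are reused for different $i$, $l$ and $s$, so $O(JL^{11})$ of them suffice. If a step is undefined, the output is arbitrary. The running time is polynomial in $n$, counting real arithmetic and scalar random draws as elementary operations.

## 4 Risk Upper Bound and Exact Recovery Guarantees

**Theorem 1.** *Assume Conditions 1 and 2 and $n\ge J\log^{12}n$. With probability at least $1-n^{-10}$, after one relabeling of the classes,*
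$$|\hat p_k(i)-p_k(R_i)|\le \frac{C}{\log n}\,p_k(R_i)+n^{-10}\qquad\text{for all } i\in[n],\ k\in[K]. \tag{4}$$

The proof is in Appendix A.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\mathbb E\,l(\hat z,z)\le\Big(1+\frac C{\log n}\Big)\mathsf B+Cn^{-10}. \tag{5}$$
*Moreover, even without Condition 2,*
$$\mathbb P\big(l(\hat z,z)=0\big)\ge(1-\mathsf B)^n-\frac C{\log n},\qquad \sup_{\bar z}\mathbb P\big(l(\bar z,z)=0\big)\le(1-\mathsf B)^n+\frac C{\log n}, \tag{6}$$
*where $\bar z$ ranges over all estimators, including those that know $\pi,\theta,\Sigma$.*

The proof is in Appendix D.

**Remark.** Exact recovery is thus possible if and only if $n\mathsf B\to0$, and Algorithm 3 then achieves it. If $n\mathsf B\to t$, the algorithm succeeds with limiting probability $e^{-t}$, which is optimal. The proof also gives $ce^{-C\triangle^2}\le\mathsf B\le Ce^{-c\triangle^2}$, so the transition occurs at $\triangle^2\asymp\log n$.

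**Remark.** The closest earlier results that we know control the exponent of the risk.

- Lyu and Gu (2025) give minimax results for locally independent binary items.
- Chen and Zhang (2021) attain the optimal exponent for fully observed Gaussian mixtures in fixed or slowly growing dimension.
- CPSM and Huang and Gu (2025) cover dependent responses, with exponents governed by projected covariances. Their results allow $J\gg n$, where Theorem 3 below rules out (5).
- Lee and Gu (2026) study model (1) with class-specific block-diagonal correlation matrices. They obtain risk $\exp(-c\triangle^2/b)$ for blocks of length $b$.
- Chen and Yang (2026) give order-level separation conditions for one-bit two-component mixtures.

Theorem 1 needs no block structure and no condition on the singular values of the mean matrix.

## 5 Conditional Sampling from an Unknown Gaussian

**Theorem 2.** *Let $\Sigma$ be regular and $J\le n$. Suppose the inputs of Algorithm 2 are independent copies of a symmetric matrix $\psi=\Sigma+D$ satisfying*
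$$\mathbb ED=0,\qquad \mathbb ED^{\otimes3}=0,\qquad \|\langle A,D\rangle\|_q\le Cq\|A\|_F\quad\text{for all } A \text{ and all } q\ge1. \tag{7}$$
*Then, for every pattern $r$ and every regular $\tau$, the law of the output is within total variation distance $C'L^{-4}$ of $\nu_{r,\tau,\Sigma}$.*

The proof is in Appendix B.

**Remark.** The law in Theorem 2 is averaged over the matrices $\psi$. This is why the theorem is compatible with the impossibility of estimating the model. It produces one valid draw, and a likelihood ratio between nearby classes needs only polylogarithmically many draws.

**Remark.** Several ingredients have earlier sources.

- Step 1 of Algorithm 2 is probit data augmentation (Albert and Chib, 1993).
- Offsetting estimation noise inside a Markov chain goes back to Ceperley and Dewing (1999).
- Subtracting an estimated covariance from the injected noise appears in stochastic gradient Langevin methods (Ahn et al., 2012; Das et al., 2023). The latter paper also uses a central limit theorem.
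- Axelrod et al. (2024) show that generating an extra sample can be quadratically cheaper than learning.

The new point is an accurate *conditional* draw at nearly linear sample size, from categorical data. Bias reduction for functionals of covariance matrices (Koltchinskii, 2021) is related in purpose, but it assumes high-order smoothness in operator norm. We use no such assumption.

## 6 Hypothesis Testing and Uncertainty Quantification

Consider $H_{0,i}:z_i=k$ against $z_i\ne k$, with classes named as in Theorem 1. Let $\mathcal H$ be the half containing $i$, and define
$$\mathsf P_i=\frac{\sum_{i'\in\mathcal H}\hat p_k(i')\,\mathbf 1\{\hat p_k(i')\le\hat p_k(i)\}}{\sum_{i'\in\mathcal H}\hat p_k(i')} .$$
For a test $\phi$, where $\phi=1$ means rejection, put
$$\mathcal W_\lambda(\phi)=\lambda\,\mathbb P(z_i=k,\phi=1)+\mathbb P(z_i\ne k,\phi=0).$$
As $\lambda>0$ varies, the minimizers of $\mathcal W_\lambda$ are the oracle Neyman–Pearson tests.

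**Corollary 2.** *Under the assumptions of Theorem 1:*

1. *For all $\alpha\in[0,1]$, we have $\mathbb P(\mathsf P_i\le\alpha\mid z_i=k)\le(1+C/L)\alpha+C\sqrt{L/n}$.*
2. *For all $\lambda>0$, the test $\hat\phi=\mathbf 1\{\lambda\hat p_k(i)<1-\hat p_k(i)\}$ satisfies*
$$\mathcal W_\lambda(\hat\phi)\le(1+C/L)\inf_\phi\mathcal W_\lambda(\phi)+C(1+\lambda)n^{-10}.$$

The proof is in Appendix D.

## 7 Lower Bounds

**Theorem 3.** *Consider two equally likely classes and binary items. All models below have $\triangle^2\asymp\log n$ and satisfy the bounds of Condition 1 with $c_0=1/3$. In parts 1 and 2, $\kappa=3$.*

1. *Suppose $J\ge\varepsilon n$ for a fixed $\varepsilon>0$. There is $c=c(\varepsilon)>0$ such that every estimator $\bar z$ satisfies*
$$\mathbb E\,l(\bar z,z)\ge n^{c}\,(\mathsf B+n^{-10}) \tag{8}$$
*in some model (1), even if the thresholds are known.*
2. *If each class may have its own correlation matrix, then (8) holds in some model whenever $n=o(J^2/\log^2n)$.*
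3. *For every $M>0$, there are a constant $\kappa$ and a model satisfying the assumptions of Theorem 1 with the following property. Every classifier that sees only the projection of $R_i$ onto $\operatorname{span}(\theta_1,\theta_2)$ has error at least $\mathsf B^{1/M}$.*

The proof is in Appendix E. It also shows that a class law cannot be estimated consistently in total variation when $n=o(J^2/\log^2n)$, even from labeled data.

**Remark.** Part 1 shows that the sample size in Theorem 1 is optimal up to the logarithmic factor, which we have not tried to minimize. Part 2 shows that the shared correlation matrix cannot simply be dropped from the assumptions. We do not treat growing $K$ or the Ising-type LCM of CPSM.

# Appendices

## A Proof of Theorem 1

Condition on folds 1 and 2 of the training half, on the event of Lemma 4. Write $\Sigma'=\mathbb E\psi$ and $P_l'=P_{\hat\tau_l,\Sigma'}$.

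Regard fold 3 as the beginning of an infinite sample. The matrices $\psi$ are then independent and satisfy (7) with $\Sigma'$ in place of $\Sigma$. Except with probability $e^{-cn}$, the fold supplies at least $cn$ of them, which exceeds the $O(JL^{11})$ needed.

**Step 1: a fixed response pattern.** Fix $r$ and $l$, and put $\delta=\hat\tau_l-\hat\tau_{k_0}$. Then $\|\delta\|\le C\triangle_{lk_0}$.

By Theorem 2, the outputs in one block are within total variation distance $C/L$ of independent draws from $\nu_{r,\tau(s),\Sigma'}$. By Lemma 2 and Chebyshev's inequality, the block average is within $C\|\delta\|L^{-3/2}$ of the derivative (3) with probability at least $3/4$. The blocks are independent. By Hoeffding's inequality, the median has this accuracy except with probability $n^{-37}$.

By Lemma 2, the quadrature error is at most $C\|\delta\|^2/n\le C\|\delta\|/\sqrt n$. A union bound over $s$ and $l$ gives, except with probability $n^{-30}$,
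$$\Big|\hat\ell_l-\log\frac{P'_l(r)}{P'_{k_0}(r)}\Big|\le C\triangle_{lk_0}L^{-3/2}\qquad\text{for all } l. \tag{9}$$

**Step 2: a subject of class $k$.** Let $R\sim P_k$ be independent of the training half. By Lemmas 3 and 4, the sets
$$\mathcal A_l=\{r:|\log(P_l'(r)/P_l(r))|>1/L\}$$
satisfy $P_l(\mathcal A_l)+P_l'(\mathcal A_l)\le n^{-40}$.

Call $l$ *far* if $\triangle_{kl}^2>C_1L$, for a large constant $C_1$. The following statements hold together except with probability $Cn^{-20}$.

- We have $\triangle_{kk_0}^2\le CL$, by (14).
- For every far $l$, we have $P'_l(R)/P'_k(R)\le e^{-c\triangle_{kl}^2}$. This follows from (13) for the primed laws, since $P_k(E)\le2P'_k(E)+n^{-40}$ for every event $E$.
- We have $R\notin\mathcal A_k$. For each $l$, either $R\notin\mathcal A_l$ or $P_l(R)+P'_l(R)\le n^{-20}P_k(R)$. This follows from Markov's inequality applied to $\mathbf 1_{\mathcal A_l}(P_l+P'_l)/P_k$.

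Subtract (9) for $k$ from (9) for $l$. If $l$ is not far, the resulting error is $O(1/L)$. If $l$ is far, the error is $o(\triangle_{kl}^2)$, so both $e^{\hat\ell_l-\hat\ell_k}$ and $P'_l(R)/P'_k(R)$ are $O(n^{-20})$.

The third statement allows us to remove the primes, and Lemma 4 allows us to replace $\hat\pi$ by $\pi$. For every $l$ we obtain
$$\frac{\hat\pi_le^{\hat\ell_l}}{\hat\pi_ke^{\hat\ell_k}}=\big(1+O(1/L)\big)\frac{\pi_lP_l(R)}{\pi_kP_k(R)}+O(n^{-20}).$$
Both families of ratios sum to at least one. Normalizing gives (4) for this subject.

A union bound over subjects completes the proof. The two halves receive matching names because each $\hat\theta_k$ is within $L^{-4}$ of $\theta_k$. ∎

## B Proof of Theorem 2

Put
$$V=\sigma^2\eta\,\Gamma(2I-\eta\Sigma),\qquad \gamma=\sigma^4\eta/4,\qquad H=JL^5.$$
Since $\Gamma\succeq\sigma^2I$ and $\eta\Sigma\preceq I$, we have $V\succeq4\gamma I$.

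Define the *ideal chain* by replacing $\hat\Sigma_1$ with $\Sigma$ and $\hat V_+$ with $V$ in Algorithm 2. Its update is
$$Y'=(I-\eta\Sigma)Y+\eta\Gamma X+N(0,V)=(1-\eta\sigma^2)Y+\eta\Gamma v+N(0,V). \tag{10}$$

**Step 1: the ideal chain preserves $\nu=\nu_{r,\tau,\Sigma}$.** If $Y\sim\nu$, then $(Y,X)$ has the law of $(Y,Y+\sigma W)$ conditioned on the box. Hence
$$Y\mid X\sim N(\Gamma\Sigma^{-1}X,\ \sigma^2\Gamma\Sigma^{-1}).$$
The update (10) preserves this conditional law, because
$$(I-\eta\Sigma)\Gamma\Sigma^{-1}+\eta\Gamma=\Gamma\Sigma^{-1},\qquad (I-\eta\Sigma)^2\sigma^2\Gamma\Sigma^{-1}+V=\sigma^2\Gamma\Sigma^{-1}.$$

**Step 2: the ideal chain contracts.** Couple two copies using the same Gaussian noise and the same quantile for each truncated coordinate $X_j$.

A fixed quantile of $X_j$ is nondecreasing in $Y_j$, by monotone likelihood ratios. The same quantile of $X_j-Y_j$ is nonincreasing, since its truncation interval moves left. Thus $v-\tilde v=-E(Y-\tilde Y)$ for a diagonal matrix with $0\preceq E\preceq I$.

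One sweep therefore multiplies $\Gamma^{-1/2}(Y-\tilde Y)$ by
$$(1-\eta\sigma^2)I-\eta\,\Gamma^{1/2}E\,\Gamma^{1/2}.$$
This matrix is symmetric, with eigenvalues in $[0,1-\eta\sigma^2]$.

Write $\nu\propto e^{-\mathcal V}$. Each $w_j$ is log-concave, so $\nabla^2\mathcal V\succeq I/(2\kappa)$. Regularity of $\tau$ gives $\|\nabla\mathcal V(0)\|\le C\sqrt J$. The identity $\mathbb E_\nu\langle Y,\nabla\mathcal V(Y)\rangle=J$ then implies $\mathbb E_\nu\|Y\|^2\le CJ$.

Couple the chain started at zero with a stationary one. At every time $\mathbb E\|Y\|^2\le CJ$. The quantile coupling with the value $Y=0$ also gives $\mathbb E\|v\|^2\le CJ$.

After $T-1$ sweeps, the expected distance between the two chains is at most $C\sqrt J\,n^{-5/2}$. The last sweep adds Gaussian noise with covariance at least $4\gamma I$. So the ideal output is within total variation distance $1/n$ of $\nu$.

**Step 3: reduction to one sweep.** We claim that, for each fixed $v$ with $\|v\|^2\le H$,
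$$d_{TV}\big(\eta\hat\Sigma_1v+N(0,\hat V_+),\ N(\eta\Sigma v,V)\big)\le CL^{-6}. \tag{11}$$
Each sweep uses fresh matrices, so (11) lets us couple the actual and ideal chains sweep by sweep. In the ideal chain, $\|v\|^2>H$ has probability at most $CL^{-5}$ per sweep. The coupling therefore fails with probability at most $CTL^{-5}\le C'L^{-4}$, which proves the theorem.

We prove (11) by replacing one independent summand at a time.

**Step 4: the size of one summand.** Suppose a vector $Z\in\mathbb R^d$ satisfies $\|\langle u,Z\rangle\|_q\le aq\|u\|$ for all $u$ and $q$. Let $Z'$ be an independent copy. Minkowski's inequality and conditioning give, for $q\ge2$,
$$\big\|\|Z\|\big\|_q\le aq\sqrt d,\qquad \|\langle Z,Z'\rangle\|_q\le a^2q^2\sqrt d .$$
This applies to $\operatorname{sym}(DM)$ with $\|M\|\le C$, taking $a=C$ and $d=J^2$. It applies to $Dv$, to $\zeta$, and to a centered Gaussian with the covariance of $Dv$, taking $a=C\sqrt H$ and $d=J$.

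Let $p=\lceil L\rceil$. For each increment $U$ below, an independent copy $U'$ satisfies $\|\langle U,U'\rangle\|_k\le Ck^4x$ for $k\ge2$. Matrices are measured in Frobenius norm.

| Type | $U$, up to a constant factor | $x$ | Bound on the $L^p$ norm of the length of $U$ | $k_1$ |
|---|---|---|---|---|
| (a) | $\operatorname{sym}(DM)/N$ | $J/N^2$ | $CpJ/N$ | 2 |
| (b) | $(\zeta\zeta^\top-\mathbb E\zeta\zeta^\top)/N^2$ | $JH^2/N^4$ | $Cp^2JH/N^2$ | 2 |
| (c) | $Dv/N$, or its Gaussian counterpart | $\sqrt JH/N^2$ | $Cp\sqrt{JH}/N$ | 4 |

For (b), we used $\langle\zeta\zeta^\top,\zeta'\zeta'^\top\rangle=\langle\zeta,\zeta'\rangle^2$. Centering both arguments costs at most a factor of four.

In all three cases $p^4x\to0$, the length bound is $O(L^{-5/2})$, and $Nx^{k_1/2}\le L^{-6}$. With the listed $k_1$, the right side of Lemma 5 is therefore at most
$$Cx^{k_1/2}+n^{-10}\le \frac{C}{NL^6}. \tag{12}$$

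**Step 5: replacing the random covariance by its mean.** Let $Q=\mathbb E\hat Q=\operatorname{Cov}(\hat\Sigma_1v)$. Then $\|Q\|\le CH/N\le C/L$.

Fix a Borel set $A$ and let $G(y)=\mathbb P(y+N(0,\gamma I)\in A)$. Bessel's inequality for Hermite polynomials gives
$$\|\nabla^kG(y)\|_F\le\sqrt{k!}\,\gamma^{-k/2}\qquad\text{for every } y.$$

Condition on $\hat\Sigma_1$, and define $F(\Lambda)=\mathbb P(\eta\hat\Sigma_1v+N(0,\Lambda_+)\in A)$ on symmetric matrices. For $\Lambda\succ\gamma I$, the heat equation expresses $\nabla^kF(\Lambda)$ as $2^{-k}$ times an average of $\nabla^{2k}G$. Hence
$$\|\nabla^kF(\Lambda)\|_F\le2^{-k}\sqrt{(2k)!}\,\gamma^{-k}\le k!\,\gamma^{-k}.$$

Replace the summands of $\hat\Sigma_2$ by their means, one at a time. Do the same for $\hat\Sigma_3$, and then for $\hat Q$. Each replacement changes a matrix $\Lambda+U$ into $\Lambda$. Given the other summands, $\Lambda$ is fixed and $U$ is centered.

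For each replacement, the following bounds on the other summands hold except with probability $n^{-10}$.

- The relevant partial sums of the matrices $D_i/N$ have spectral norm at most $C\sqrt{(J+L)/N}=o(1)$. This follows from (7), Bernstein's inequality and a net of the sphere.
- The relevant partial sum of $\hat Q$ has norm at most $C(H/N+L^3JH/N^2)=o(1)$. To see this, truncate at $\|\zeta_i\|^2\le CL^2JH$ and apply the matrix Chernoff inequality (Tropp, 2012). For independent matrices $0\preceq Z_i\preceq bI$ of dimension at most $n$, that inequality gives $\|\sum Z_i\|\le C(\|\sum\mathbb EZ_i\|+bL)$ except with probability $n^{-11}$.

On these events, $\Lambda\succeq3\gamma I$ and $U$ is of type (a) or (b). Lemma 5 with $k_1=2$ applies, and its linear term vanishes. Summing (12) over the $3N$ replacements gives
$$|\mathbb EF(\hat V)-F(V-\eta^2Q)|\le CL^{-6}.$$

**Step 6: replacing the estimation error by a Gaussian.** Now let $F(y)=\mathbb P(y+N(0,V-\eta^2Q)\in A)$. This is an average of translates of $G$, so $\|\nabla^kF\|_F\le k!\gamma^{-k}$ everywhere.

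Write $\eta\hat\Sigma_1v=\eta\Sigma v+\sum_i\eta D_iv/N$. Replace each summand by a centered Gaussian with the same covariance. By (7), their first three moments agree. Lemma 5 with $k_1=4$ and (12) bound the total change by $CL^{-6}$.

The resulting law is Gaussian, with mean $\eta\Sigma v$ and covariance $\eta^2Q+(V-\eta^2Q)=V$. Since $A$ was arbitrary, (11) follows. ∎

## C Lemmas

**Lemma 1.** *Let $\Sigma$ be regular, and let $R\sim P_{\tau,\Sigma}$ have mean $\theta$. For $\|u\|\le1$ and $f=(R-\theta)^\top A(R-\theta)$,*
$$\mathbb P(|\langle u,R-\theta\rangle|>t)\le2e^{-ct^2},\qquad \mathbb P(|f-\mathbb Ef|>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big).$$
*If two such laws $P,\bar P$ have means at distance $d$, then*
$$P\big(\bar P(R)/P(R)>e^{-cd^2}\big)\le4e^{-cd^2}. \tag{13}$$

*Proof.* Let $g$ be convex and 1-Lipschitz. Given $Y$, the item blocks of $R$ are independent and bounded. By Talagrand's convex concentration inequality (see Ledoux, 2001), $g(R)$ is conditionally sub-Gaussian about $\bar g(Y)=\mathbb E[g(R)\mid Y]$, with an absolute constant.

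Gaussian integration by parts gives
$$\nabla\bar g(y)=\sigma^{-1}\mathbb E[(g(R)-\bar g(y))W\mid Y=y].$$
Thus $\|\nabla\bar g\|\le C$, and $\bar g(Y)$ is sub-Gaussian as well. So every convex 1-Lipschitz function of $R$ is sub-Gaussian about its mean, with constant $C$. This gives the first bound. Adamczak (2015) proves that this property implies the second.

For (13), a halfspace $E$ midway between the means has $P(E^c),\bar P(E)\le2e^{-2cd^2}$, after decreasing $c$. The probability in (13) is at most $P(E^c)+e^{cd^2}\bar P(E)$. ∎

**Lemma 2.** *Let $\Sigma$, $\tau$ and $\tau+\delta$ be regular, and put $\lambda(s)=\log P_{\tau+s\delta,\Sigma}(r)$. For all $r$ and all $s\in[0,1]$,*
$$\operatorname{Var}_{\nu_{r,\tau(s),\Sigma}}(S_s)\le C\|\delta\|^2,\qquad|\lambda''(s)|\le C\|\delta\|^2.$$
*In particular, $\mathrm{KL}(P_{\tau,\Sigma}\,\|\,P_{\tau+\delta,\Sigma})\le C\|\delta\|^2$.*

*Proof.* We first show that $h(a,b)=\log(\Phi(b)-\Phi(a))$ has a bounded Hessian when $c\le b-a\le C$. With $x_t=(1-t)a+tb$ and $\varphi=\Phi'$,
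$$h=\log(b-a)+\log\int_0^1\varphi(x_t)\,dt .$$
The first term has a bounded Hessian. The Hessian of the second is $\operatorname{Cov}(x_te_t)-\mathbb Ee_te_t^\top$, where $e_t=(1-t,t)^\top$ and $t$ has density proportional to $\varphi(x_t)$.

Up to constants and bounded terms, the entries of $x_te_t$ are $\pm at$. By symmetry assume $a+b\ge0$. If $a\le1$, then $at$ is bounded. If $a>1$, then $t$ is stochastically smaller than an exponential variable of rate $a(b-a)$, so $\mathbb E(at)^2\le C$. For the two extreme categories we use $|(\log\Phi)''|\le1$ instead.

Writing $\delta_j$ for the block of item $j$, it follows that
$$|\partial_{y_j}\partial_s\log w_j|\le C\|\delta_j\|,\qquad|\partial_s^2\log w_j|\le C\|\delta_j\|^2,\qquad|\partial_s\log w_j|\le C\|\delta_j\|(1+|y_j|).$$

The potential of $\nu$ has Hessian at least $I/(2\kappa)$. The inequality of Brascamp and Lieb (1976) therefore gives
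$$\operatorname{Var}_\nu S_s\le2\kappa\,\mathbb E_\nu\|\nabla S_s\|^2\le C\|\delta\|^2.$$
The bound on $\lambda''$ follows from $\lambda''=\mathbb E_\nu\sum_j\partial_s^2\log w_j+\operatorname{Var}_\nu S_s$. Finally, $\lambda'(0)$ has mean zero under $P_{\tau,\Sigma}$, which gives the divergence bound. ∎

**Lemma 3.** *Let $P=P_{\tau,\Sigma}$ and $P'=P_{\tau',\Sigma'}$ have regular parameters with $\|\tau-\tau'\|+\|\Sigma-\Sigma'\|_F\le L^{-3}$. Then $\mathcal A=\{|\log(P'/P)|>1/L\}$ satisfies $P(\mathcal A)+P'(\mathcal A)\le n^{-40}$.*

*Proof.* Change the thresholds first and the matrix second. We show that each change has absolute log ratio at most $1/(2L)$, except on a set of probability at most $n^{-45}$ under either of its two endpoint laws. This suffices, because outside that set probabilities transfer between the endpoints at a cost of a factor of two.

For the thresholds, Lemma 2 gives $|\lambda(1)-\lambda(0)-\lambda'(0)|\le C\|\delta\|^2$. Here $\lambda'(0)=\mathbb E[S_0\mid R]$. Given $Y$, the terms of $S_0$ are independent, centered and bounded by $C\|\delta_j\|(1+|Y_j|)$. Hence
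$$\|\lambda'(0)\|_q\le\|S_0\|_q\le Cq\|\delta\|.$$
Apply Markov's inequality with $q=50L$.

For the matrix, Jensen's inequality bounds the $\pm q$-th moments of the response likelihood ratio by those of the latent Gaussian likelihood ratio. The Gaussian moments are at most $\exp(Cq^2\|\Sigma-\Sigma'\|_F^2)$ when $q\|\Sigma-\Sigma'\|_F\le c$. Apply Markov's inequality with $q=cL^3$.

Both arguments are symmetric in the endpoints. ∎

**Lemma 4.** *Under the assumptions of Theorem 1, folds 1 and 2 have the following properties except with probability $n^{-20}$. After relabeling,*
$$P_k(\tilde z=l)\le2e^{-c\triangle_{kl}^2}\qquad(l\ne k). \tag{14}$$
*Given these folds, $\Sigma'=\mathbb E\psi$ has unit diagonal, $\psi-\Sigma'$ satisfies (7), and*
$$|\hat\pi_k-\pi_k|+\|\hat\theta_k-\theta_k\|+\|\hat\tau_k-\tau_k\|+\|\Sigma'-\Sigma\|_F\le L^{-4}.$$

*Proof.* **Pilot labels.** By Lemma 1 and a net argument, the noise matrix of fold 1 has spectral norm at most $C\sqrt n$ except with probability $e^{-n}$. The best rank-$K$ approximation is then within $C\sqrt n$ of the mean matrix in Frobenius norm. So is the matrix of fitted $K$-means centers, by comparison with the true centers.

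Except with probability $Ce^{-cn}$, every class has at least $cn$ members in this fold. Each $\theta_k$ then has a fitted center within distance $C$. Since $\triangle\to\infty$, this matching is a bijection. Lemma 1 now gives (14).

**Selection bias.** Let $\tilde P_k$ be the law of $R$ given $\tilde z(R)=k$. By (14), $\mathbb P(\tilde z=k)=\pi_k+O(e^{-c\triangle^2})$.

Let $f$ be a linear or quadratic form in $R-\theta_k$, with coefficients of Euclidean norm at most one, centered under $P_k$. By Lemma 1, $\mathbb E_{P_k}e^{c|f|}\le2$. The entropy inequality and Lemma 2 give
$$|\mathbb E_{P_l}f|\le C\big(1+\mathrm{KL}(P_l\|P_k)\big)\le C(1+\triangle_{kl}^2).$$
Expanding about $\theta_l$ and using Lemma 1, we obtain $\|f\|_{L^q(P_l)}\le C(q+\triangle_{kl}^2)$. For $l\ne k$, Cauchy–Schwarz and (14) therefore give
$$\mathbb E_{P_l}\big[|f|^q\mathbf 1\{\tilde z=k\}\big]\le(Cq)^qe^{-c\triangle_{kl}^2}.$$
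Also $|\mathbb E_{P_k}f\mathbf 1\{\tilde z=k\}|=|\mathbb E_{P_k}f\mathbf 1\{\tilde z\ne k\}|\le Ce^{-c\triangle^2}$. Hence
$$\|f\|_{L^q(\tilde P_k)}\le Cq,\qquad|\mathbb E_{\tilde P_k}f|\le Ce^{-c\triangle^2}. \tag{15}$$
By duality, the mean and covariance of $\tilde P_k$ are within $Ce^{-c\triangle^2}$ of those of $P_k$, in Euclidean and Frobenius norm respectively.

**Estimation.** By Hoeffding's inequality, all proportions, means and covariances from fold 2 are entrywise within $C\sqrt{L/n}$ of their values under the selected laws, except with probability $n^{-21}$. Put
$$\beta=\sqrt{JL/n}+e^{-c\triangle^2}\le2L^{-5}.$$
The errors in $\hat\pi_k$, $\hat\theta_k$ and $\hat\tau_k$ are then at most $C\beta$.

Let $(a,c^*)$ and $(\tilde a,\tilde c)$ be the mean and covariance of $b$ under $P_1$ and $\tilde P_1$. For $j\ne l$ we have $\Sigma_{jl}=\varrho(a_j,a_l,c^*_{jl})$ and $|\Sigma_{jl}|\le1-1/\kappa$.

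The derivative of a normal quadrant probability in the correlation is the bivariate normal density, which is positive. So $\varrho$ is smooth near the relevant compact set. It also satisfies $\varrho(\cdot,\cdot,0)=0$. Taylor's formula gives
$$|\Sigma'_{jl}-\Sigma_{jl}|\le C\Big[(\hat c_{jl}-c^*_{jl})^2+|c^*_{jl}|\big(|\hat a_j-a_j|+|\hat a_l-a_l|\big)+|\tilde c_{jl}-c^*_{jl}|+|\hat a_j-\tilde a_j||\hat a_l-\tilde a_l|\Big].$$
The first term has Frobenius norm at most $CJL/n+C\|\tilde c-c^*\|_F^2$. For the second, Lemma 1 gives $\sum_l(c^*_{jl})^2\le\|c^*\|^2\le C$. The last two have Frobenius norm at most $C\beta$. Altogether $\|\Sigma'-\Sigma\|_F\le C\beta$.

Finally, $\langle A,\psi^\circ\rangle$ is a constant plus a quadratic and a linear form in $b-a$. Both forms have coefficients of norm at most $C\|A\|_F$. The moment bound in (7) follows from (15), and the other two properties follow from the weights in Algorithm 1. ∎

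**Lemma 5.** *Let $F$ map a Euclidean space into $[0,1]$. Suppose $\|\nabla^kF\|_F\le k!\gamma^{-k}$ for all $k\ge1$ on the ball of radius $\gamma$ about $y$. If $U,U'$ are independent and identically distributed, and $1\le k_1\le p$, then*
$$\Big|\mathbb EF(y+U)-\sum_{k<k_1}\frac{\langle\nabla^kF(y),\mathbb EU^{\otimes k}\rangle}{k!}\Big|\le\sum_{k=k_1}^{p-1}\Big(\frac{\|\langle U,U'\rangle\|_k}{\gamma^2}\Big)^{k/2}+(p+1)\,\mathbb E\Big(\frac{\|U\|}\gamma\Big)^p .$$

*Proof.* Expand to degree $p-1$. If $\|U\|\le\gamma$, the remainder is at most $(\|U\|/\gamma)^p$. Otherwise it is at most
$$1+\sum_{k<p}(\|U\|/\gamma)^k\le(p+1)(\|U\|/\gamma)^p.$$
For the terms with $k\ge k_1$, use Cauchy–Schwarz and $\|\mathbb EU^{\otimes k}\|_F^2=\mathbb E\langle U,U'\rangle^k$. ∎

## D Proofs for Sections 4 and 6

**Proof of Corollary 1.** Given all responses and all internal randomness, the labels are independent with laws $p(R_i)$. Put $q_i=\max_kp_k(R_i)$ and $\hat q_i=p_{\hat z_i}(R_i)$.

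Sum (4) over the classes other than $\hat z_i$, and again over those other than the Bayes label. Since $\hat z_i$ maximizes $\hat p(i)$, we obtain
$$1-\hat q_i\le(1+C/L)(1-q_i)+Cn^{-10}.$$
Taking expectations proves (5).

Let $t=\sum_i(1-q_i)$. Since $q_i\ge1/K$, on the event (4) we also have
$$\prod_iq_i-\prod_i\hat q_i\le e^{-t}\sum_i\frac{q_i-\hat q_i}{q_i}\le Ce^{-t}\Big(\frac tL+n^{-9}\Big)\le\frac CL .$$
As $\mathbb E\prod_iq_i=(1-\mathsf B)^n$, the first bound in (6) follows.

No estimator equals $z$ exactly with probability greater than $(1-\mathsf B)^n$. By Lemma 1, $\mathsf B\le Ce^{-c\triangle^2}\le1/L$. So the Bayes labels are correct for a majority of every class except with probability $C/L$. On that event, a correct partition can be named correctly by majority vote. This proves the second bound.

Lemma 2 and the Bretagnolle–Huber inequality $\sum_r\min(P(r),P'(r))\ge\frac12e^{-\mathrm{KL}(P\|P')}$ give $\mathsf B\ge ce^{-C\triangle^2}$. If Condition 2 fails, then $\mathsf B\ge L^{-C}$. Every estimator then succeeds with probability at most $K!(1-\mathsf B)^n\le1/L$, and (6) is immediate. ∎

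**Proof of Corollary 2.** Condition on the training half. The triples $(z_{i'},R_{i'},\hat p(i'))$ for $i'\in\mathcal H$ are then independent and identically distributed. By Markov's inequality, outside a set of training samples of probability $n^{-5}$, the conditional failure probability of (4) is at most $n^{-5}$.

Let $F$ be the conditional distribution function of $\hat p_k(i)$ given $z_i=k$. Then
$$\pi_kF(t)=\mathbb E\big[p_k(R_i)\mathbf 1\{\hat p_k(i)\le t\}\big]\le(1+C/L)\,\mathbb E\big[\hat p_k(i)\mathbf 1\{\hat p_k(i)\le t\}\big]+Cn^{-5}.$$
Similarly, $\mathbb E\hat p_k(i)=(1+O(1/L))\pi_k$.

The functions $x\mapsto x\mathbf 1\{x\le t\}$ have variation at most two on $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, except with probability $n^{-5}$,
$$F(\hat p_k(i))\le(1+C/L)\mathsf P_i+C\sqrt{L/n}.$$
Under $H_{0,i}$, the left side is at most $a$ with probability at most $a$. This proves part 1.

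For part 2, we have $\mathcal W_\lambda(\phi)=\mathbb E[\lambda p_k\phi+(1-p_k)(1-\phi)]$, and $\hat\phi$ minimizes the integrand with $\hat p$ in place of $p$. Apply (4) once in each direction. ∎

## E Proof of Theorem 3

Code the responses as $\pm1$. In both constructions below, a fixed majority rule has error $o(1)$, and so mislabels at most $n/8$ subjects except with probability $e^{-cn}$. Naming the clusters of $\bar z$ by agreement with this rule gives unpermuted risk at most $8\,\mathbb E\,l(\bar z,z)+e^{-cn}$.

It therefore suffices to bound from below the error probability for one subject $i$, averaged over a prior.

**A one-factor model.** Let $J=2h$ with $h\ge\sqrt n$, adding an uninformative item if $J$ is odd. Fix $A>0$ and put
$$X_j=\frac{A\,u_j}{\sqrt h}F+\sqrt{1-A^2/h}\;W_j ,$$
where $F$ and the $W_j$ are independent standard normals. For $j\le h$, set $u_j=1$ and give the two classes thresholds $\mp\sqrt{L/h}$. For $j>h$, let $u_j\in\{\pm1\}$ and set the thresholds to zero. The eigenvalues of $\Sigma$ lie in $[1/2,1+2A^2]$.

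Suppose we retain only a fraction $q$ of the last $h$ items, and know their signs. The statistics
$$S_1=h^{-1/2}\sum_{j\le h}R_j,\qquad S_2=h^{-1/2}\sum_{j\text{ retained}}u_jR_j$$
are sufficient. Put $w=2A^2/\pi$. Given $F$ and the class, they are independent rescaled binomials.

By the local limit theorem, their probabilities agree within a factor $1+o(1)$ with those of the discretized normal laws
$$N\big(\pm\sqrt{2L/\pi}+\sqrt w\,F,\ 1\big),\qquad N\big(q\sqrt w\,F,\ q\big).$$
This holds uniformly for $|F|,|S_1|,|S_2|\le C\sqrt L$, and the remaining values have probability $O(n^{-10})$.

In the normal experiment, $\operatorname{Var}(\sqrt wF\mid S_2)=w/(1+qw)$. So for fixed $q\in[0,1]$, the Bayes error is $n^{-e(q)+o(1)}$, where
$$e(q)=\frac1\pi\Big(1+\frac w{1+qw}\Big)^{-1}.$$
This function is strictly increasing, and $\mathsf B=n^{-e(1)+o(1)}$.

**Part 3.** Take $h=\lceil\sqrt n\rceil$. The projection of the flattened response onto $\operatorname{span}(\theta_1,\theta_2)$ is a function of $S_1$. Its Bayes error is therefore at least $n^{-e(0)+o(1)}$. Since $e(1)/e(0)\ge(1+w)/2$, it suffices to take $A$ large.

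**Part 1.** Take $A=1$, and let the unknown signs be independent and uniform. Reveal the labels and factors of all subjects other than $i$.

On the event $\sum_{i'\ne i}F_{i'}^2\le2n$, consider their responses to an item $j>h$. The two laws corresponding to $u_j=\pm1$ have divergence at most $Cn/h\le C/\varepsilon$, by comparison with the latent normals. They thus share a common part of mass at least $2\omega$, for some $\omega=\omega(\varepsilon)>0$.

These responses can therefore be simulated from a channel that erases $u_j$ with probability $2\omega$ and reveals it otherwise. Give the estimator the channel outputs.

With probability tending to one, at least $\omega h$ signs are erased. Subject $i$'s responses to those items are then independent fair signs, and carry no information. Its error probability is at least $n^{-e(1-\omega)+o(1)}$, which proves (8).

**Part 2.** Let the first $s=\lceil L\rceil$ items be independent of each other and of the rest, with success probabilities $2/3$ in class 1 and $1/3$ in class 2. Their Hellinger affinity is $\rho=(2\sqrt2/3)^s$. Their Bayes error is at least $c\rho/\sqrt s$, by the central binomial term.

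The other $h=J-s$ items have zero thresholds. In class 1 they are independent. In class 2 they are the signs of an $N(0,M)$ vector, where $dM^{-1}$ is a standard Wishart matrix with $d=\lceil h^2/L\rceil$ degrees of freedom. Rescaling $M$ to a correlation matrix does not change the signs.

The Wishart norm bound and Chebyshev's inequality show that, with probability tending to one,
$$\|M-I\|=o(1),\qquad\|M-I\|_F^2=(1+o(1))L,\qquad\sum_j(M_{jj}-1)^2=o(L).$$
Call such an $M$ *good*.

For good $M$, let $I+E$ be the covariance of the sign vector $b$ in class 2. The arcsine formula gives $\|E\|_F^2\ge cL$, and Lemma 1 gives $\|E\|\le C$. The statistic $b^\top Eb$ has mean $0$ in class 1 and mean $\|E\|_F^2$ in class 2. By Lemma 1, it separates the classes with error at most $n^{-c}$. Hellinger affinities multiply over independent blocks, so $\mathsf B\le\rho\,n^{-c'}$.

Now reveal all other labels, and the latent $N(0,M)$ vectors of the $n'\le n$ other members of class 2. Let $S$ be the sum of their outer products. By conjugacy, the predictive law of a new vector is a multivariate $t$ law with scale proportional to $dI+S$. Its signs have the same law as those of $N(0,(dI+S)/(d+n'))$. Moreover,
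$$\Big\|\frac{dI+S}{d+n'}-I\Big\|_F=O_{\mathbb P}\Big(\frac{h\sqrt n+n\sqrt L}{d}\Big)=o_{\mathbb P}(1).$$

So the revealed data and subject $i$'s last $h$ responses have joint laws under $z_i=1$ and $z_i=2$ that are $o(1)$ apart in total variation. This remains true after conditioning the prior on $M$ being good.

The overlap $\int\min(P,P')$ of two product experiments is at least the product of their overlaps. Subject $i$'s error probability is therefore at least $c\rho/\sqrt s$, which proves (8).

Finally, a consistent estimate of the class-2 law of these $h$ items would give a test separating it from the uniform law. This contradicts the $o(1)$ bound just proved, and establishes the claim following Theorem 3. ∎

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20.

Ahn, S., Korattikara, A., and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *International Conference on Machine Learning*.

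Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, 88:669–679.

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2024). On the statistical complexity of sample amplification. *The Annals of Statistics*, 52.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 110:9812–9820.

Chen, J. and Yang, Y. (2026). One-bit clustering for two component sub-Gaussian mixture models. *arXiv:2606.21873*.

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. *arXiv:2101.05402*.

CPSM. *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*. Manuscript.

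Das, A., Nagaraj, D., and Raj, A. (2023). Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. *Conference on Learning Theory*.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 13:163–185.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. *arXiv:2502.02580*.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society*, 23:765–843.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lee, S. and Gu, Y. (2026). Beyond local independence: high-dimensional latent class graphical models with shared block structure. *arXiv:2606.29631*.

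Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. *arXiv:2506.07167*.

Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika*, 44:443–460.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.
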